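# On the Lipschitz Constant of Uniformly Near-Optimal Policies in Regime-Switching Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz Markov policies are known to be near optimal for nondegenerate controlled regime-switching diffusions. We ask how large the Lipschitz constant must be when one policy has to serve every initial state, and how this depends on the ellipticity constant $\lambda$. The data are bounded and Lipschitz, the diffusion matrix is uncontrolled, actions are relaxed, and the Lipschitz constant $L$ is measured in the state variable. For the finite-horizon cost, and for the discounted cost with a sufficiently large discount rate, the worst-case regret is of exact order
$$\min\Big\{1,\ \frac1L\log\Big(2+\frac1{\lambda L}\Big)\Big\}.$$
The upper bound follows from an estimate that needs no ellipticity: one $L$-Lipschitz policy has regret of order $1/L$, with exponential tails, on every ball of radius $1/L$.

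At fixed accuracy, a Lipschitz constant of order $\log(1/\lambda)$ suffices for every positive discount rate. For the ergodic and exit-time criteria we give examples in which it must be exponentially large in $1/\lambda$.

## 1. Introduction

The Lipschitz constant of a feedback law, which we call its *gain*, measures its sensitivity to the state. Optimal feedback laws are often discontinuous. It is therefore useful to know how much performance is lost when the gain is limited.

The answer must involve the noise. Consider a deterministic particle on the line that is rewarded for moving away from the origin. A Lipschitz feedback that sends some initial states to the left and others to the right leaves one of them stranded. No such feedback is near optimal from all initial states. Nondegenerate noise of any size removes this obstruction, and we determine the gain that small noise requires.

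**Background and related work.** Pradhan and Yüksel [2] proved near optimality of Lipschitz policies for nondegenerate diffusions. Pradhan and Rathia [1] extended this to regime-switching diffusions under the finite-horizon, discounted, ergodic and exit-time criteria. Both arguments combine density with continuity of the cost in the Borkar topology, and give no bound on the gain. The degenerate case is left open in [1].

Reisinger and Zhang [3] obtain regular relaxed feedbacks by regularizing uniformly elliptic problems, with constants that depend on the ellipticity. For time-discretized degenerate diffusions, Bokanowski, Chassagneux, Scaratti and Warin [4] prove near optimality of Lipschitz feedbacks for a given initial law, without a bound on the gain. For deterministic control-affine problems, Kunisch and Vásquez-Varas [5] construct smooth feedbacks whose regret tends to zero in $L^p$ over initial states. Topological obstructions to continuous feedback are classical [6], as is the logarithmic escape time from an unstable equilibrium [7].

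**Objective of the paper.** We seek the smallest regret that a policy of gain $L$ can guarantee from all initial conditions, as a function of both $L$ and $\lambda$.

**Main contributions.** The data are bounded and Lipschitz, policies are relaxed, and the action enters the drift, the running cost and the switching rates. The first two results concern the finite-horizon cost and the discounted cost with rate above an explicit $\alpha_0$.

- **An estimate without ellipticity.** There is a policy of gain at most $L$ whose regret exceeds $s/L$ on at most a fraction $Ce^{-\gamma s}$ of each ball of radius $1/L$ (Theorem 3.1).
- **The sharp uniform regret.** With ellipticity $\lambda$, the regret is at most $CL^{-1}\log(2+1/(\lambda L))$ everywhere. The constant depends neither on $\lambda$ nor on the action space. Scalar two-action models match this bound, truncated at one, for all $L\ge1$ and $\lambda\le1$ (Theorems 4.1 and 5.1).
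- **A dichotomy for vanishing noise.** Add noise of level $\lambda$ to a fixed model, with a finite horizon or any positive discount rate. Except possibly at one value of $\varepsilon$, the least gain of a uniformly $\varepsilon$-optimal policy is either bounded or of exact order $\log(1/\lambda)$ (Theorem 4.2).
- **The other two criteria.** There are ergodic and exit-time problems that require gain at least $e^{1/(3\lambda)}$ for small $\lambda$ (Theorem 5.2).

Our policy averages the actions of auxiliary processes with exponential weights. Following an auxiliary motion is the control with a guide of Krasovskii and Subbotin [8], and averaging actions given the state is in the spirit of Gyöngy's mimicking theorem [9]. The main inequality is an integral version of doubling of variables [10]. Its use of the divergence of the drift is related to Rantzer's density functions [11] and to the entropy estimate of Chaintron and Daudin [12]. This inequality controls only an average over the starting points of the guides. Choosing their weights by a fixed point turns it into a bound at every point, with no loss in the constant.

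**Organization of the paper.** Section 2 sets up the problem. Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds. Two auxiliary lemmas are proved in the Appendix.

## 2. Description of the problem

Let $\mathbb U$ be a compact metric space and $\mathbb S=\{1,\dots,N\}$. The state $(X_t,S_t)\in\mathbb R^d\times\mathbb S$ satisfies
$$dX_t=b(X_t,S_t,U_t)\,dt+\sigma(X_t,S_t)\,dW_t,$$
and $S$ jumps from $i$ to $j\ne i$ at rate $m_{ij}(X_t,U_t)\ge0$. The Wiener process $W$ may have any finite dimension.

As in [1], the jumps are driven by a Poisson random measure. Each pair $(i,j)$ has its own interval of marks, and a jump occurs when a mark falls in the initial segment of length $m_{ij}$. An admissible control is a predictable $\mathscr P(\mathbb U)$-valued process on any filtered space carrying the noises. Functions of the action are extended to $\mathscr P(\mathbb U)$ by integration.

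### 2.1. Assumptions

Let $c$ and $c_T$ be the running and terminal costs, and put $a=\frac12\sigma\sigma^{\mathsf T}$.

**(H1)** The functions $b$, $\sigma$, $m_{ij}$ ($i\neq j$), $c$ and $c_T$ are continuous, bounded by $M\ge1$, and $M$-Lipschitz in $x$ uniformly in the other variables. Matrices carry the Frobenius norm.

**(H2)** $a\ge\lambda\,\mathrm{Id}$ for some $\lambda\in(0,1]$.

Assumption (H1) is always in force, while (H2) is imposed only where stated. We set $\alpha_0=M+M^2/2$.

### 2.2. Cost criteria

The finite-horizon and discounted costs are
$$J^U(t,x,i)=\mathbb E_{t,x,i}\Big[\int_t^Tc(X_s,S_s,U_s)\,ds+c_T(X_T,S_T)\Big],\qquad J^U(x,i)=\mathbb E_{x,i}\int_0^\infty e^{-\alpha s}c(X_s,S_s,U_s)\,ds .$$
In both cases $V=\inf_UJ^U$ is the value function. For the discounted cost, policies are stationary and the argument $t$ is to be omitted.

The ergodic cost is $\limsup_{T\to\infty}T^{-1}\mathbb E\int_0^Tc\,ds$. The exit-time cost for a domain $\mathcal O$ is $\mathbb E\int_0^{\tau(\mathcal O)}c\,ds$. These two criteria appear only in Section 5.2.

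### 2.3. Problem studied

For $L\ge1$, let $\mathfrak U^L$ be the set of Markov policies $v(t,x,i)\in\mathscr P(\mathbb U)$ of gain at most $L$, meaning that
$$\|v(t,x,i)-v(t,y,i)\|_{\rm TV}\le L|x-y| .$$
Here $\|\nu\|_{\rm TV}=|\nu|(\mathbb U)$. Up to constants, this norm dominates the Prokhorov and Wasserstein-1 metrics, and it is equivalent to them in our two-action examples. The closed-loop equation has a unique strong solution for every $v\in\mathfrak U^L$.

The *regret* of $v$ is $G^v=J^v-V\ge0$. We study $\inf_{v\in\mathfrak U^L}\|G^v\|_\infty$, where the norm is taken over all initial conditions.

**Notation.** Constants $C,C_1,\dots,\gamma$ are positive and depend only on $d,N,M$ and on $T$ or $\alpha$. Any further dependence is shown by a subscript. For $\zeta\in\mathbb U$, put
$$\mathcal A_\zeta f=\operatorname{Tr}(a\nabla^2f)+b(\cdot,\zeta)\cdot\nabla f,\qquad \mathcal L_\zeta f=\mathcal A_\zeta f+\sum_{j\ne i}m_{ij}(\cdot,\zeta)\big(f(\cdot,j)-f(\cdot,i)\big),$$
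and $\mathcal H_\zeta f=\mathcal L_\zeta f+c(\cdot,\zeta)$. A subscript $v$ means integration against $v(t,x,i)$.

### 2.4. Reduction to regular models

**Lemma 2.1.** *Consider the finite-horizon cost or any discount rate $\alpha>0$, and let $\eta>0$.*

1. *We have $|V(t,x,i)-V(t,y,i)|\le\eta+C_\eta|x-y|$. For the finite-horizon cost, and for $\alpha>\alpha_0$, the function $V$ is $C$-Lipschitz in $x$.*
2. *If the data of two models satisfying (H1) differ by at most $\delta$ in supremum norm, then their regrets satisfy $\|G^v-\tilde G^v\|_\infty\le\eta+e^{C_\eta L}\delta$ for all $v\in\mathfrak U^L$.*

Call a model *regular* if it is uniformly elliptic and its data have bounded $x$-derivatives of all orders. Mollify the data in $x$ at scale $\delta$, and then replace $\sigma$ by $[(1-\delta)\sigma,\ \delta d^{-1/2}\mathrm{Id}]$. The resulting model is regular and satisfies (H1) with the same $M$. For fixed $L$ and small $\delta$, Lemma 2.1 gives
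$$\|G^v-\tilde G^v\|_\infty\le1/L\qquad\text{for all }v\in\mathfrak U^L. \tag{2.1}$$
If (H2) holds, the new model satisfies it with $\lambda/2$ once $\delta$ is small. It is therefore enough to prove Theorems 3.1 and 4.1 for regular models. Their extra regularity will not enter any constant.

We use two standard facts about regular models, which follow from linear parabolic and elliptic estimates and verification (see [13, 14]).

First, $V$ has bounded continuous derivatives $\partial_tV,\nabla V,\nabla^2V$ and solves
$$\partial_tV+\min_\zeta\mathcal H_\zeta V=0,\quad V(T)=c_T,\qquad\text{or}\qquad\min_\zeta\mathcal H_\zeta V=\alpha V. \tag{2.2}$$
We fix a Borel minimizing selector $u(t,x,i)\in\mathbb U$.

Second, call a policy $v$ *smooth* if the closed-loop coefficients $b(\cdot,v)$, $m_{ij}(\cdot,v)$ and $c(\cdot,v)$ have bounded $x$-derivatives of all orders. Then $J^v$ and all its $x$-derivatives are bounded and Lipschitz in $t$, with bounds determined by those of the coefficients. Moreover,
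$$\partial_tJ^v+\mathcal H_vJ^v=0\ \text{ for a.e. }t,\qquad\text{or}\qquad\mathcal H_vJ^v=\alpha J^v. \tag{2.3}$$

Write $v_n\to v$ if, for every $(x,i)$, the measures $dt\,v_n(t,x,i)(d\zeta)$ converge weakly to $dt\,v(t,x,i)(d\zeta)$. In the stationary case, omit $dt$.

**Lemma 2.2.** *Let the model be regular.*

1. *Let $v_n\in\mathfrak U^L$ be smooth, with bounds independent of $n$. Then a subsequence converges to a smooth policy in $\mathfrak U^L$. If $v_n\to v\in\mathfrak U^L$, then $J^{v_n}\to J^v$ pointwise.*
2. *In the finite-horizon case, let $v\in\mathfrak U^L$ be smooth. Then $J^v$ is a uniform limit of costs of smooth policies in $\mathfrak U^L$ that are also Lipschitz in $t$.*

## 3. Exponential integrability of the regret

The following theorem allows $\sigma$ to be degenerate, or zero.

**Theorem 3.1.** *Suppose (H1) holds. Consider the finite-horizon cost, or the discounted cost with $\alpha>\alpha_0$. For every $L\ge1$ there is $v\in\mathfrak U^L$ such that*
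$$L^d\int_{|x-y|\le1/L}\exp\big(\gamma L\,G^v(t,x,i)\big)\,dx\le C\qquad\text{for all }(t,y,i). \tag{3.1}$$
*In the finite-horizon case, $v$ can be taken Lipschitz in $t$ as well, with no bound asserted on that Lipschitz constant.*

By (2.1), we assume for the rest of this section that the model is regular.

### 3.1. Two lemmas

For $\beta,K>0$ and $J\in C_b^2(\mathbb R^d\times\mathbb S)$, define $\phi(z)=(|z|^2+\beta^{-2})^{1/2}$ and
$$H(x,y,i)=\beta\big[J(x,i)-V(y,i)-K\phi(x-y)\big],\qquad I(y,i)=\beta^d\int_{\mathbb R^d}e^{H(x,y,i)}dx . \tag{3.2}$$
Time is frozen for the moment. Let
$$\widehat{\mathcal L}_\zeta f=\mathcal A_\zeta f+\sum_{j\ne i}\big(f(\cdot,j)-f(\cdot,i)\big)$$
be the generator in which all switching rates equal one.

**Lemma 3.1.** *There are constants $C_1,C_2$, independent of $\beta$, $K$ and $J$, such that for all $(y,i,\zeta)$,*
$$\widehat{\mathcal L}_\zeta I+C_2I\ge\beta^{d+1}\int e^H\Big\{\mathcal H_\zeta J(x,i)-\mathcal H_\zeta V(y,i)-(\alpha_0K+C_1)\phi(x-y)\Big\}dx . \tag{3.3}$$

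*Proof.* Fix $(y,i,\zeta)$ and suppress $i$ and $\zeta$ in the coefficients. Let $\sigma_k$ be the columns of $\sigma$. Introduce the coupling operator
$$\mathcal Gf=\mathcal A^xf+\mathcal A^yf+\sum_k\big(\sigma_k(x)\cdot\nabla_x\big)\big(\sigma_k(y)\cdot\nabla_y\big)f+\sum_{j\ne i}m_{ij}(x)\big(f(x,y,j)-f(x,y,i)\big).$$

*Step 1.* We have $\mathcal GJ=\mathcal L_\zeta J(x,i)$ and $|\mathcal GV-\mathcal L_\zeta V(y,i)|\le2NM\|V\|_\infty|x-y|$. Put $e_k=\sigma_k(x)-\sigma_k(y)$. Since $|\nabla\phi|\le1$ and $\nabla^2\phi\le\mathrm{Id}/\phi$,
$$\mathcal G\phi=\big(b(x)-b(y)\big)\cdot\nabla\phi+\tfrac12\sum_ke_k^{\mathsf T}\nabla^2\phi\,e_k\le\alpha_0\phi .$$
Also $|c(x)-c(y)|\le M\phi$. Hence $\mathcal GH$ is at least $\beta$ times the expression in braces in (3.3), for any $C_1\ge M+2NM\|V\|_\infty$.

*Step 2.* It remains to prove that
$$\int\widehat{\mathcal L}_\zeta e^H\,dx\ge\int e^H(\mathcal GH-C_2)\,dx, \tag{3.4}$$
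where $\widehat{\mathcal L}_\zeta$ acts on $(y,i)$. We integrate by parts in $x$. There are no boundary terms, because $e^H$ decays exponentially and the first and second derivatives of $H$ are bounded.

Fix $k$, and write
$$s=\sigma_k(x),\qquad q_k=s\cdot\nabla_xH+\operatorname{div}s,\qquad r_k=\sigma_k(y)\cdot\nabla_yH .$$
Since $\operatorname{div}(e^Hs)=e^Hq_k$,
$$\int e^Hs\cdot\nabla_xr_k=-\int e^Hq_kr_k,\qquad\int e^Hs\cdot\nabla_xq_k=-\int e^Hq_k^2 .$$
Next,
$$s\cdot\nabla_xq_k=s^{\mathsf T}\nabla_x^2H\,s+\big((s\cdot\nabla)s\big)\cdot\nabla_xH+s\cdot\nabla\operatorname{div}s .$$
Integrate the middle term by parts, using $\operatorname{div}((s\cdot\nabla)s)=\operatorname{Tr}((\nabla s)^2)+s\cdot\nabla\operatorname{div}s$. The second derivatives of $s$ cancel, and we obtain
$$\int e^Hs^{\mathsf T}\nabla_x^2H\,s=\int e^H\big[\operatorname{Tr}((\nabla s)^2)-q_k^2\big].$$
Similarly, $\int e^Hb(x)\cdot\nabla_xH=-\int e^H\operatorname{div}b$.

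With $z_j=H(x,y,j)-H(x,y,i)$, we have
$$e^{-H}\widehat{\mathcal L}_\zeta e^H=\mathcal A^yH+\tfrac12\sum_kr_k^2+\sum_{j\ne i}(e^{z_j}-1).$$
Combining these identities gives
$$\int\big(\widehat{\mathcal L}_\zeta e^H-e^H\mathcal GH\big)=\int e^H\Big[\operatorname{div}b+\tfrac12\sum_k\Big((q_k+r_k)^2-\operatorname{Tr}((\nabla\sigma_k)^2)\Big)+\sum_{j\ne i}\big(e^{z_j}-1-m_{ij}z_j\big)\Big].$$
Now $|\operatorname{div}b|\le dM$ and $\sum_k\operatorname{Tr}((\nabla\sigma_k)^2)\le dM^2$. Also $e^z-mz\ge-M^2/2$ for all real $z$ and $0\le m\le M$. This proves (3.4). ∎

The second lemma is a special case of Ky Fan's inequality [15]. We prove it with Nash's map [16]. Let $\Delta_n$ be the simplex of probability vectors in $\mathbb R^n$.

**Lemma 3.2.** *Let $F:\Delta_n\to\mathbb R^n$ be continuous, with $\sum_l\kappa_lF_l(\kappa)\le R$ for all $\kappa$. Then some $\kappa$ satisfies $F_l(\kappa)\le R$ for every $l$.*

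*Proof.* Put $f_l=(F_l-R)^+$. By Brouwer's theorem, the map $\kappa\mapsto(\kappa+f)/(1+\sum_mf_m)$ has a fixed point. There $f_l=\kappa_l\sum_mf_m$. If $\sum_mf_m>0$, then $F_l>R$ whenever $\kappa_l>0$, which contradicts the hypothesis. ∎

### 3.2. Finite-horizon cost

*Proof of Theorem 3.1 for the finite-horizon cost.* Let $K(t)$ solve
$$K'=-(\alpha_0K+C_1),\qquad K(T)=M+1 .$$
Set $\gamma=1/(2K(0))$ and $\beta=\gamma L$. For a smooth policy $v$, let $I^v(t,y,i)$ be given by (3.2) with $J=J^v(t)$, $V=V(t)$ and $K=K(t)$.

*Step 1: a family of policies.* A *guide* is a process with generator $\widehat{\mathcal L}_u$. Its regime is a Markov chain with unit rates, and its position uses the selector $u$. A guide exists from every initial condition, in the weak sense, by Girsanov's theorem.

Fix points $p_l=(t_l,y_l,i_l)$, $1\le l\le n$, and $\kappa\in\Delta_n$. Start a guide of weight $\kappa_l$ from each $p_l$. Also start a guide of weight one from $(0,0,i)$ for each $i\in\mathbb S$. Let $\mu_t$ be the weighted sum of the time-$t$ laws of the guides started by time $t$. Its mass is at most $N+1$, and it gives positive mass to each regime. Define
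$$v^\kappa(t,x,i)=\frac{\int e^{-\beta[V(t,y,i)+K(t)\phi(x-y)]}\,\delta_{u(t,y,i)}\,\mu_t(dy,i)}{\int e^{-\beta[V(t,y,i)+K(t)\phi(x-y)]}\,\mu_t(dy,i)} . \tag{3.5}$$

The logarithmic $x$-gradient of the normalized weight is at most $2\beta K(0)=L$, so $v^\kappa\in\mathfrak U^L$. All derivatives of $\phi$ of positive order are bounded. Hence $v^\kappa$ is smooth, with bounds independent of $n$, $\kappa$ and the points $p_l$.

*Step 2: an averaged bound.* Write $J=J^{v^\kappa}$ and $I=I^{v^\kappa}$. Apply Lemma 3.1 with $\zeta=u(t,y,i)$ and add $\partial_tI$. The terms in $V$ cancel by (2.2), and those in $\phi$ cancel by the choice of $K$. Thus
$$(\partial_t+\widehat{\mathcal L}_u+C_2)I(t,y,i)\ge\beta^{d+1}\int e^H\big(\partial_tJ+\mathcal H_{u(t,y,i)}J\big)(t,x,i)\,dx .$$

Integrate against $\mu_t(dy,i)$ and exchange the integrals. For fixed $x$, the measure $e^H\mu_t(dy,i)$ is proportional to the weight in (3.5). The inner integral is therefore a multiple of $(\partial_tJ+\mathcal H_{v^\kappa}J)(t,x,i)$, which vanishes by (2.3). Consequently,
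$$\int(\partial_t+\widehat{\mathcal L}_u+C_2)I\,d\mu_t\ge0\qquad\text{for a.e. }t .$$

At time $T$ we have $J=V=c_T$, so $H\le-\beta|x-y|$ and $I(T,\cdot)\le\int e^{-|x|}dx$. Apply Itô's formula to $e^{C_2t}I$ along each guide, from its starting time to $T$, and sum with the weights. This gives
$$\sum_l\kappa_lI^{v^\kappa}(p_l)\le e^{C_2T}(N+1)\int e^{-|x|}dx=:C_3 . \tag{3.6}$$

*Step 3: from the average to every point.* The denominator in (3.5) is positive on all of $\Delta_n$, so $v^\kappa(t,x,i)$ is continuous in $\kappa$. By Lemma 2.2 and dominated convergence, each map $\kappa\mapsto I^{v^\kappa}(p_l)$ is continuous. Lemma 3.2 now yields a policy $v_n$ of the form (3.5) with
$$I^{v_n}(p_l)\le C_3\qquad\text{for all }l\le n .$$

Take $(p_l)_{l\ge1}$ dense in $[0,T]\times\mathbb R^d\times\mathbb S$. By Lemma 2.2, a subsequence of $(v_n)$ converges to a smooth $v\in\mathfrak U^L$ with $I^v(p_l)\le C_3$ for all $l$. Since $I^v$ is continuous, $I^v\le C_3$ everywhere.

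*Step 4.* For $|x-y|\le1/L$, the Lipschitz bound on $V$ gives
$$H\ge\beta G^v(t,x,i)-C\gamma-K(0)(\gamma+1).$$
As $\beta=\gamma L$, the bound $I^v\le C_3$ implies (3.1). Finally, Lemma 2.2(2) makes $v$ Lipschitz in $t$ while changing its cost by at most $1/L$. ∎

### 3.3. Discounted cost

*Proof of Theorem 3.1 for the discounted cost.* Take $K=(C_1+\alpha)/(\alpha-\alpha_0)$, $\gamma=1/(2K)$ and $\beta=\gamma L$. For a guide $Y$ started at $p\in\mathbb R^d\times\mathbb S$, let
$$\mu^p=\int_0^\infty e^{-t}\,\mathbb P(Y_t\in\cdot)\,dt .$$
This probability measure charges every regime. Given $p_1,\dots,p_n$ and $\kappa\in\Delta_n$, define a stationary policy $v^\kappa$ by (3.5) with $\mu=\sum_l\kappa_l\mu^{p_l}$. Write $J=J^{v^\kappa}$ and $I=I^{v^\kappa}$.

Put $h=H+\beta\phi$. By (2.2) and the choice of $K$, Lemma 3.1 becomes
$$(\widehat{\mathcal L}_u+C_2)I(y,i)\ge\beta^d\int e^H\Big\{\beta\big(\mathcal H_{u(y,i)}J-\alpha J\big)(x,i)+\alpha h\Big\}dx .$$
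As before, the first term on the right vanishes after integration against $\mu$. Dynkin's formula gives $I(p)=\int(I-\widehat{\mathcal L}_uI)\,d\mu^p$. Hence
$$\sum_l\kappa_lI(p_l)\le\beta^d\iint e^{-\beta\phi(x-y)}\,e^h(1+C_2-\alpha h)\,dx\,d\mu\le C,$$
because $h\mapsto e^h(1+C_2-\alpha h)$ is bounded above on $\mathbb R$. This replaces (3.6), and Steps 3 and 4 apply without change. ∎

## 4. Uniform near optimality of Lipschitz policies

### 4.1. The upper bound

**Theorem 4.1.** *Suppose (H1) and (H2) hold. Consider the finite-horizon cost, or the discounted cost with $\alpha>\alpha_0$. For every $L\ge1$ there is $v\in\mathfrak U^L$, Lipschitz also in $t$, such that*
$$\|G^v\|_\infty\le\frac CL\log\Big(2+\frac1{\lambda L}\Big).$$
*In particular, for $\varepsilon\in(0,1]$, gain $C\varepsilon^{-1}\log(2+\varepsilon/\lambda)$ suffices for $\varepsilon$-optimality from all initial conditions.*

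*Proof.* By Section 2.4, we may assume that the model is regular and $\sigma\sigma^{\mathsf T}\ge\lambda\,\mathrm{Id}$. Let $v$ be the smooth policy constructed in Section 3. Put $G=G^v$, $\Gamma=\|G\|_\infty\le C$ and $\tau=1/L$.

The function
$$A=\mathcal H_vV-\min_\zeta\mathcal H_\zeta V \tag{4.1}$$
is bounded by $C$, since the second-order terms cancel and $|V|+|\nabla V|\le C$. By (2.2) and (2.3), it follows that $|\partial_tG+\mathcal A_vG|\le C$.

Fix $i$, and let $\xi$ be the diffusion with generator $\mathcal A_v$ in regime $i$, started from $x$ at time $t$. If $t>T-\tau$ in the finite-horizon case, then $G(t,x,i)\le C\tau$ because $G(T)=0$. Otherwise,
$$\big|G(t,x,i)-\mathbb E\,G(t+\tau,\xi_{t+\tau},i)\big|\le C\tau . \tag{4.2}$$

The drift of $\xi$ is $CL$-Lipschitz, so $\mathbb E|\nabla_x\xi_s|^2\le C$ for $t\le s\le t+\tau$. For bounded smooth $g$, the Bismut–Elworthy–Li formula [17] gives
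$$\big|\nabla_x\mathbb E\,g(\xi_{t+\tau})\big|\le\frac{\|g\|_\infty}{\tau\sqrt\lambda}\Big(\int_t^{t+\tau}\mathbb E|\nabla_x\xi_s|^2ds\Big)^{1/2}\le\frac{C_4\|g\|_\infty}{\sqrt{\lambda\tau}} .$$
Let $r=\min\{1/L,\sqrt{\lambda\tau}/(2C_4)\}$. Together with (4.2), this estimate shows that
$$G(t,y,i)\le G(t,x,i)+C/L+\Gamma/2\qquad\text{whenever }|x-y|\le r .$$

Average over such $x$. By Jensen's inequality and (3.1), the average of $G$ is at most $(\gamma L)^{-1}\log(C(Lr)^{-d})$. Taking the supremum over $(t,y,i)$ gives
$$\Gamma\le\frac\Gamma2+\frac CL\Big(1+\log\frac1{Lr}\Big).$$
Since $1/(Lr)=\max\{1,2C_4/\sqrt{\lambda L}\}$, the first assertion follows. The second follows because $1/(\lambda L)\le\varepsilon/\lambda$ when $L\ge1/\varepsilon$. ∎

The logarithmic dependence on $\lambda$ does not require a large discount rate.

**Corollary 4.1.** *Suppose (H1) and (H2) hold. For every $\alpha>0$ and $\varepsilon>0$, some stationary policy of gain at most $C_\varepsilon\log(2/\lambda)$ has discounted regret at most $\varepsilon$ everywhere.*

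*Proof.* We may assume $\alpha\le\alpha_0$. First let the model be regular. Put $\alpha'=\alpha_0+1$ and $c'=c+(\alpha'-\alpha)V$. By (2.2) and verification, the problem with cost $c'$ and rate $\alpha'$ also has value $V$.

Let $R_\alpha$ be the resolvent of the process controlled by $v$. With $A$ as in (4.1), the two regrets are $G=R_\alpha A$ and $G'=R_{\alpha'}A$. The resolvent identity gives
$$G=G'+(\alpha'-\alpha)R_\alpha G',\qquad\text{so}\qquad\|G\|_\infty\le(\alpha'/\alpha)\|G'\|_\infty .$$

By Lemma 2.1, the $C_\eta$-Lipschitz function $\inf_y[V(y,i)+C_\eta|x-y|]$ is within $\eta$ of $V$. Substituting it for $V$ in $c'$ changes regrets by at most $2\eta$. After division by a constant depending on $\eta$, the new cost satisfies (H1) with the original $M$. Theorem 4.1 therefore gives $v\in\mathfrak U^L$ with
$$\|G^v\|_\infty\le\frac{2\alpha'\eta}{\alpha}+\frac{C_\eta}L\log\Big(2+\frac1{\lambda L}\Big).$$
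By (2.1), this bound holds for general models too. Choose first $\eta$ and then $L$. ∎

### 4.2. Vanishing noise

Fix a model satisfying (H1), and let $\varepsilon_0$ be the infimum of $\|G^v\|_\infty$ over all policies of finite gain. For $\lambda\in(0,1]$, replace $\sigma$ by $[\sigma,\sqrt{2\lambda}\,\mathrm{Id}]$. Let $L_\varepsilon(\lambda)$ be the infimum of those $L\ge1$ for which some $v\in\mathfrak U^L$ has regret at most $\varepsilon$ everywhere in the perturbed model.

**Theorem 4.2.** *Consider the finite-horizon cost or any discount rate $\alpha>0$.*

1. *If $\varepsilon>\varepsilon_0$, then $L_\varepsilon$ is bounded on $(0,1]$.*
2. *If $0<\varepsilon<\varepsilon_0$, then $L_\varepsilon(\lambda)/\log(1/\lambda)$ stays between two positive constants as $\lambda\to0$.*

*Proof.* Theorem 4.1 and Corollary 4.1 give $L_\varepsilon(\lambda)\le C_\varepsilon\log(2/\lambda)$ in both cases.

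If $\varepsilon>\varepsilon_0$, fix a finite-gain policy whose unperturbed regret has supremum below $\varepsilon$. By Lemma 2.1(2), it remains $\varepsilon$-optimal for all small $\lambda$.

If $\varepsilon<\varepsilon_0$, put $\eta=(\varepsilon_0-\varepsilon)/2$. Suppose $v\in\mathfrak U^L$ has perturbed regret at most $\varepsilon$. The same lemma gives $\varepsilon_0\le\varepsilon+\eta+e^{C_\eta L}\sqrt{2d\lambda}$. Hence $C_\eta L\ge\log(\eta/\sqrt{2d\lambda})$. ∎

## 5. Lower bounds

Throughout this section, $d=1$, $\mathbb U=\{-1,1\}$ and $\sigma=\sqrt{2\lambda}$. All the models satisfy (H1) with $M=3$. For $v\in\mathfrak U^L$, the mean action $\bar v=\int\zeta\,v(d\zeta)$ is $L$-Lipschitz in $x$.

### 5.1. Finite-horizon and discounted costs

**Theorem 5.1.** *Let $N=1$, and consider the horizon $T=1$ or any discount rate $\alpha>0$. For all $L\ge1$ and $\lambda\in(0,1]$, there is a model in which every $v\in\mathfrak U^L$ satisfies*
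$$\sup_xG^v(0,x)\ge\frac1C\min\Big\{1,\ \frac1L\log\Big(2+\frac1{\lambda L}\Big)\Big\}.$$

*Proof.* Take $c_T=0$. Both costs have the form $\mathbb E\int_0^\infty w(t)\,c\,dt$, with $w=\mathbf 1_{[0,1]}$ or $w=e^{-\alpha t}$. We use two models.

*Model I.* Let $b=\zeta$ and $c=3-\min\{|x|,3\}$. Suppose $\lambda L\le1$, and put
$$t_0=\min\Big\{\frac12,\ \frac1{2L}\log\frac1{\lambda L}\Big\}.$$
Solve $\dot\xi=\bar v(t,\xi)$ backwards from $\xi_{t_0}=0$. Start $X$ at $x_0=\xi_0$, and note that $|x_0|\le1/2$. Since
$$\tfrac d{dt}\mathbb E|X_t-\xi_t|^2\le2L\,\mathbb E|X_t-\xi_t|^2+2\lambda,$$
we have $\mathbb E|X_{t_0}|^2\le(\lambda/L)e^{2Lt_0}\le L^{-2}$.

The $C^2$ function $g(x)=|x|+\lambda e^{-|x|/\lambda}$ satisfies $|g'|+\lambda g''=1$. Itô's formula therefore gives $\mathbb E|X_t|\le\mathbb E|X_s|+\lambda+t-s$ for $s\le t$. Use this with $s=t_0$ when $t\in[\frac12,1]$, and with $s=0$ otherwise. We obtain
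$$\mathbb E\min\{|X_t|,3\}\le\min\{|x_0|+t,3\}+\lambda-(t_0-1/L)\,\mathbf 1_{[1/2,1]}(t). \tag{5.1}$$

Now use instead a constant action pointing from $x_0$ away from the origin. With $\rho_t=|3-|x_0|-t|$, this gives
$$\mathbb E\min\{|X_t|,3\}\ge\min\{|x_0|+t,3\}-\mathbb E\big(\sqrt{2\lambda}\,W_t-\rho_t\big)^+ .$$
We have $(z-\rho)^+\le\min\{|z|,|z|^3/\rho^2\}$, and $w(t)(1+t^{3/2})$ is bounded. So the integral of the last expectation against $w$ is at most
$$C\int_0^\infty\min\{\lambda^{1/2},\lambda^{3/2}\rho^{-2}\}\,d\rho\le C\lambda .$$
Comparing with (5.1), and using $\lambda\le1/L$, yields
$$G^v(0,x_0)\ge w_0t_0-C/L,\qquad w_0=\int_{1/2}^1w\,dt . \tag{5.2}$$

*Model II.* Let $b=0$ and $c=1+\zeta\omega^{-1}\sin\omega x$, where $\omega=\pi L$. Then
$$G^v(0,x)=\int w(t)\,\mathbb E\,A\big(t,x+\sqrt{2\lambda}\,W_t\big)\,dt,\qquad A=\omega^{-1}\big(|\sin\omega x|+\bar v\sin\omega x\big).$$
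A shift by $1/L$ reverses the sign of the sine and changes $\bar v$ by at most one. Hence
$$A(t,x)+A(t,x+1/L)\ge\omega^{-1}|\sin\omega x| .$$
The mean of $A$ over any interval of length $2/L$ is thus at least $1/(\pi^2L)$. Averaging over $x\in[0,2/L]$ gives
$$\sup_xG^v(0,x)\ge w_0/(\pi^2L). \tag{5.3}$$

If $\lambda L>1$, then (5.3) proves the theorem. If $\lambda L\le1$, the larger of the bounds (5.2) and (5.3) is at least $C^{-1}(t_0+1/L)$, which again proves it. ∎

**Remark 5.1.** Take $\lambda=0$ in Model I and any $t_0\le1/2$. The same argument gives regret at least $w_0t_0$ at $x_0$. Thus $\varepsilon_0>0$, and the second case of Theorem 4.2 occurs. It also gives regret at least $w_0(t_0-1/L)$ whenever $|x-x_0|\le e^{-Lt_0}/L$. So the exponential tail in Theorem 3.1 cannot be improved, apart from its constants.

### 5.2. Ergodic and exit-time costs

Let $\Phi(x)=\sqrt{1+x^2}$, and let the position follow the uncontrolled equation $dX=-\Phi'(X)\,dt+\sqrt{2\lambda}\,dW$. Put
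$$\ell(x,\zeta)=\min\{(-\zeta x)^+,1\},\qquad m_0(x)=\min\{(|x|-2)^+,1\}.$$
We consider two problems.

- **Ergodic cost:** $N=2$, $m_{12}=m_0+\ell$, $m_{21}=m_0$ and $c=\mathbf 1_{\{i=2\}}$.
- **Exit-time cost:** $N=1$, $\mathcal O=(-2,2)$ and $c=\ell$.

The first model satisfies the irreducibility and Lyapunov assumptions (A4) and (A6) of [1] uniformly in $\lambda$, with Lyapunov function $x^2$.

**Theorem 5.2.** *In each of these problems, for all sufficiently small $\lambda$, every stationary policy that is $\frac14$-optimal from $(x,i)=(0,1)$ has gain at least $e^{1/(3\lambda)}$.*

*Proof.* Let $v\in\mathfrak U^L$ and $\ell_v(x)=\ell(x,v(x,1))$. For $0<x<1$ we have $\ell_v(x)+\ell_v(-x)\ge x(1-Lx)$. Integration over $(0,1/L)$ gives
$$\int_{-1}^1\ell_v\,dx\ge\frac1{6L^2}. \tag{5.4}$$
The policy $\zeta=\operatorname{sgn}x$ makes $\ell$ vanish. Note also that $\Phi(2)-\Phi(1)>4/5$.

*Exit-time cost.* The optimal cost is zero. The cost of $v$ from the origin is $\int_{-2}^2g(y)\ell_v(y)\,dy$, with Green function
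$$g(y)=\frac{e^{-\Phi(y)/\lambda}}{2\lambda}\int_{|y|}^2e^{\Phi(z)/\lambda}dz .$$
Since $\Phi'\le1$, we have $g\ge\frac12(e^{4/(5\lambda)}-1)$ on $[-1,1]$. By (5.4), the regret is at least $(e^{4/(5\lambda)}-1)/(12L^2)$, and the claim follows.

*Ergodic cost.* Under $\zeta=\operatorname{sgn}x$ the two regimes are symmetric, so the optimal cost is at most $1/2$. Under $v$, let $\pi_1,\pi_2$ be the invariant densities. Their sum $\pi$ is proportional to $e^{-\Phi/\lambda}$. If $v$ is $\frac14$-optimal, then $\int\pi_1\ge1/4$.

The function $f=\pi_1/\pi\in[0,1]$ solves
$$(\lambda\pi f')'=(m_0+\ell_v)\pi_1-m_0\pi_2 .$$
The right side is integrable, so $\lambda\pi f'$ has limits at $\pm\infty$. Both limits are zero because $f$ is bounded. With $\eta=\int_{|x|>2}\pi$, it follows that
$$\int(m_0+\ell_v)\pi_1=\int m_0\pi_2\le\eta,\qquad|\lambda\pi f'|\le\eta .$$
Since $\Phi'\ge2/\sqrt5$ on $[2,\infty)$,
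$$\eta\big/\min_{[-1,1]}\pi\le3\lambda e^{-4/(5\lambda)} .$$

Thus $|f'|\le3e^{-4/(5\lambda)}$ on $[-1,1]$. The $\pi$-mass of this interval tends to one, so $f\ge1/5$ on it for small $\lambda$. Therefore
$$\frac1{6L^2}\le\int_{-1}^1\ell_v\,dx\le15\lambda e^{-4/(5\lambda)},$$
which proves the claim. ∎

## 6. Conclusion

For bounded Lipschitz data, we found the worst-case uniform regret of relaxed Lipschitz policies jointly in the gain and the ellipticity constant. The result covers the finite-horizon cost and discount rates $\alpha>\alpha_0$. At fixed accuracy, a gain logarithmic in $1/\lambda$ suffices for every positive discount rate, whereas ergodic and exit-time problems can require an exponential gain.

We have not determined the sharp dependence on $\varepsilon$ when $\alpha\le\alpha_0$, nor bounded the Lipschitz constant in time. The weights of the guides come from Brouwer's theorem, and an efficient way to compute them would be of interest.

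## Appendix

*Proof of Lemma 2.1.* Drive both models by the same noises, padding $\sigma$ with zero columns if needed. Start them from $(x,i)$ and $(y,i)$. Let $\theta$ be the first time their regimes differ, and put $\varrho_s=(|X_s-\tilde X_s|^2+\delta^2)^{1/2}$.

Under a common control process, and before $\theta$, three quantities are at most $C\varrho_s$: the drift of $\varrho$, the intensity of $\theta$, and the difference of the running costs. Under a common policy in $\mathfrak U^L$, they are at most $CL\varrho_s$. By Gronwall's inequality, costs over a horizon of length $R$ differ by at most
$$C_R(|x-y|+\delta)\qquad\text{or}\qquad e^{C_RL}(|x-y|+\delta),$$
respectively. The first bound passes to the value functions. The discounted cost after time $R$ is at most $Me^{-\alpha R}/\alpha$ in absolute value. Choosing $R$ in terms of $\eta$ proves all assertions except the Lipschitz bound for $\alpha>\alpha_0$.

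For that bound, take identical models and a common control. The drift of $\varrho$ is then at most $\alpha_0\varrho$, so $\mathbb E[\varrho_s;s<\theta]\le e^{\alpha_0s}\varrho_0$. The intensity of $\theta$ is at most $NM\varrho_s$. The discounted costs therefore differ by at most
$$\Big(M+\frac{2NM^2}\alpha\Big)\int_0^\infty e^{-(\alpha-\alpha_0)s}\varrho_0\,ds .$$
Let $\delta\downarrow0$. ∎

*Proof of Lemma 2.2.* (1) By a diagonal argument, extract a subsequence that converges for every $i$ and every $x$ in a countable dense set. Total variation is weakly lower semicontinuous, so the limit is $L$-Lipschitz on that set for a.e. $t$. After modification on a null set of times, it extends by continuity to $v\in\mathfrak U^L$. Convergence then holds for all $x$. The closed-loop coefficients converge weakly-$*$ in $t$ and keep their derivative bounds, so $v$ can be taken smooth.

For the costs we argue as in [1, Section 3]. The functions $J^{v_n}$ and their first two $x$-derivatives are bounded and equi-Lipschitz, so they converge locally uniformly along subsequences. Every limit satisfies equation (2.3) for $v$, integrated in time in the finite-horizon case. By Itô's formula, the limit equals $J^v$.

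(2) Let $v^\delta(t)=\delta^{-1}\int_t^{t+\delta}v(s\wedge T)\,ds$. This policy is smooth, belongs to $\mathfrak U^L$, and is Lipschitz in $t$. By Itô's formula,
$$J^{v^\delta}-J^v=\mathbb E^{v^\delta}\int_t^Tg(s,X_s,S_s)\,ds,\qquad g=\mathcal H_{v^\delta}J^v-\mathcal H_vJ^v .$$
The time primitives of the differences of the closed-loop coefficients are $O(\delta)$ in $C_b^2$. The function $J^v$ and its $x$-derivatives are Lipschitz in $t$. Integration by parts in time shows that $\bar g(t,x,i)=\int_t^Tg(s,x,i)\,ds$ is $O(\delta)$ in $C_b^2$. Applying Itô's formula to $\bar g$ gives
$$J^{v^\delta}-J^v=\bar g+\mathbb E^{v^\delta}\int_t^T\mathcal L_{v^\delta}\bar g\,ds=O(\delta),$$
uniformly in $(t,x,i)$. ∎
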